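# Logarithmic inflation lets Gaussian ensemble samplers predict almost as well as Bayes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The deterministic ensemble sampler of Bhandari, Pidstrigach and Reich computes, in its mean-field limit, the Gaussian variational approximation of a logistic regression posterior. We determine when its predictions can be trusted, without assuming that the posterior is nearly Gaussian or that the model is correct. The sampler can incur regret linear in the number $N$ of observations on data for which exact Bayesian prediction has regret $O(\log N)$. A logarithmic covariance inflation repairs this. With $D$ weights, the regret becomes $O(DL^2)$ on every data sequence, where $L$ is logarithmic in $N$, the number of classes and the prior scale. This order of inflation is necessary, and no inflation repairs the Laplace approximation. For independent data, a single inflated fit has excess risk $O(DL^{3/2}/N)$. The upper bounds rest on a dimension-free Pythagorean inequality for Gaussian variational inference.

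## 1. Introduction

Bayesian inference for weights $\theta\in\mathbb R^D$ combines a negative log-likelihood $\Psi$ with a prior, here $\mathcal N(m_{\rm prior},P_{\rm prior})$. The posterior is proportional to $e^{-V}$, where
$$V(\theta)=\Psi(\theta)+\tfrac12|\theta-m_{\rm prior}|_{\rm prior}^2,\qquad |v|_{\rm prior}^2=v^{\rm T}P_{\rm prior}^{-1}v .$$
In logistic regression, predictions averaged over the posterior are almost as good as those of the best fixed weights, on every data sequence [15]. Predictions made with a point estimate cannot match this guarantee [13].

In practice the posterior is often replaced by a Gaussian. Bhandari, Pidstrigach and Reich [4] compute one with an affine invariant particle system and apply it to the last layer of a neural network. They prove convergence to a mean-field limit and observe improved predictive uncertainty in experiments. However, last-layer data are often nearly separable, and the posterior is then far from Gaussian. We ask whether the predictive guarantee of Bayesian averaging survives the approximation.

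### 1.1. Classification and logistic regression

There are $K\ge2$ classes. An input $x=(\phi_k,a_k)_{k=1}^K$ consists of features $\phi_k\in\mathbb R^D$ and known offsets $a_k\in\mathbb R$, and
$$p_\theta(k\mid x)=\frac{\exp(\langle\theta,\phi_k\rangle+a_k)}{\sum_l\exp(\langle\theta,\phi_l\rangle+a_l)} .$$
This covers the binary and multiclass models of [4]. For data $(x^n,d^n)$ with labels $d^n$, put $\ell_n(\theta)=-\log p_\theta(d^n\mid x^n)$ and $\Psi=\sum_n\ell_n$. With $u_{kl}=\phi_k-\phi_l$, the Hessian of one loss is
$$D^2\ell(\theta)=\sum_{k<l}p_\theta(k\mid x)\,p_\theta(l\mid x)\,u_{kl}u_{kl}^{\rm T}\ \preceq\ \Gamma(x):=\frac1{2K}\sum_{k<l}u_{kl}u_{kl}^{\rm T}. \tag{1}$$
The inequality holds because a random variable with values $z_1,\dots,z_K$ has variance at most $\frac14(\max z-\min z)^2\le\frac1{2K}\sum_{k<l}(z_k-z_l)^2$.

Our only restriction on the inputs is the affine invariant bound
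$$u_{kl}^{\rm T}P_{\rm prior}u_{kl}\le B^2\quad\text{for all }k,l. \tag{2}$$
Fix a sample size $N\ge2$ and set
$$L=2\log\big(KN(1+B)\big). \tag{3}$$
We write $\mu[f]$ for the expectation of $f(\theta)$ under $\mu$. A distribution $\mu$ of weights predicts
$$\hat p_\mu(k\mid x)=(1-\varepsilon)\,\mu[p_\theta(k\mid x)]+\varepsilon/K,\qquad\varepsilon=N^{-2}.$$
The predictor of [4] corresponds to $\varepsilon=0$. The smoothing ensures that
$$-\log\hat p_\mu(k\mid x)\le\min\{-\log\mu[p_\theta(k\mid x)],\,L\}+2N^{-2}. \tag{4}$$

### 1.2. Literature review

The sampler of [4] builds on [20]. Its equilibrium equations are those of Gaussian variational inference [18], a convex problem for log-concave posteriors [5]. Katsevich and Rigollet [16] bound the error of this approximation when the posterior is close to Gaussian. Alquier and Ridgway [1] prove concentration of tempered variational posteriors in Rényi divergence. Under misspecification their bounds contain a multiple of the approximation error. Excess risk bounds for variational Gibbs posteriors [2] are of order $N^{-1/2}$ unless a Bernstein condition holds. For general convex Lipschitz losses, Chérief-Abdellatif, Alquier and Khan [7] obtain regret of order $\sqrt N$ for online variational methods.

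In the following comparisons, $B$ plays the role of the product of the weight and feature norms. Exact Bayesian mixtures have regret $O(D\log(BN))$ [15, 10], and their implementations use Markov chain sampling [10, 9]. The methods of [14] use quadratic surrogates instead and pay a factor linear in $B$. The estimator of [17] has excess risk $O((D+B^2)/N)$. The rate $D\log N/N$ is attained without norm bounds in [21], at a worst-case cost exponential in $D$. Our aim is to show that the standard Gaussian approximation, once inflated, reaches the Bayesian rates up to logarithmic factors.

The closest precedent we know for our main inequality is the one-dimensional local convergence rate of the Gaussian Fisher–Rao flow in [6], which is inversely proportional to the logarithm of the condition number. See [23] for recent work on this flow. Our inequality holds for finite displacements and in every dimension. It is modelled on Csiszár's inequality for information projections onto convex sets [8], which does not apply to the Gaussian family. The role of the log-determinant in its proof was suggested by the method of inscribed ellipsoids [22].

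### 1.3. Outline and contribution

Section 2 introduces the inflated sampler. Section 3 states the Pythagorean inequality (Theorem 3.1), the regret bound (Theorem 3.2), the risk bound (Theorem 3.3) and the lower bounds (Theorem 3.4). Section 4 discusses implementation and neural networks. The appendices contain the remaining proofs.

## 2. Dynamical system formulation

Let $\mu_{\theta_s}$, $m_{\theta_s}$ and $P_{\theta_s}$ be the empirical measure, mean and covariance of particles $\theta^1_s,\dots,\theta^J_s$. For an inflation factor $\alpha>0$, consider
$$\frac{{\rm d}\theta^j_s}{{\rm d}s}=-\frac12P_{\theta_s}\Big(\mu_{\theta_s}[D^2V](\theta^j_s-m_{\theta_s})+2\mu_{\theta_s}[\nabla V]\Big)+\frac\alpha2(\theta^j_s-m_{\theta_s}). \tag{5}$$
For $\alpha=1$ this is the deterministic second-order sampler of [4]. Taking $\alpha>1$ adds multiplicative covariance inflation, a standard device in ensemble filtering [3].

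We study the mean-field system, whose law $\mu_s=\mathcal N(m_s,P_s)$ satisfies
$$\dot m_s=-P_s\,\mu_s[\nabla V],\qquad \dot P_s=-P_s\,\mu_s[D^2V]P_s+\alpha P_s . \tag{6}$$
Its free energy is
$$F(\mu)=\mu[\Psi]+\alpha\,{\rm KL}\big(\mu\,\|\,\mathcal N(m_{\rm prior},\alpha P_{\rm prior})\big).$$
Up to an additive constant, $F(\mu)=\alpha\,{\rm KL}(\mu\|\pi_\alpha)$, where $\pi_\alpha\propto e^{-V/\alpha}$. All Gaussians below are nondegenerate.

## 3. Theoretical results on predictive performance

### 3.1. Analysing the mean-field system

We use the following structure, for a number $L\ge1$.

**(H)** The function $\Psi$ is $C^2$, and there are finitely many fixed vectors $u_i$ and continuous functions $w_i:\mathbb R^D\to(0,1]$ such that
$$D^2\Psi(\theta)=\sum_iw_i(\theta)\,u_iu_i^{\rm T},\qquad\sum_iu_iu_i^{\rm T}\preceq e^LP_{\rm prior}^{-1}.$$

By (1) and (2), every data set with at most $N+1$ points satisfies (H) with $L$ as in (3). Probit regression also has this structure.

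**Proposition 1.** *Under (H), $F$ has a unique Gaussian minimiser $\mu_*=\mathcal N(m_*,P_*)$. It is characterised by*
$$\mu_*[\nabla V]=0,\qquad\mu_*[D^2V]=\alpha P_*^{-1}, \tag{7}$$
*and every solution of (6) with $P_0\succ0$ converges to it.*

*Proof.* This is standard [18, 5]. For $\mu=\mathcal N(m,S^2)$ with $S\succ0$ and $\xi\sim\mathcal N(0,I)$,
$$F(\mu)=\mathbb E\,V(m+S\xi)-\alpha\log\det S+\text{const}. \tag{8}$$
This function of $(m,S)$ is strictly convex and has compact sublevel sets. Gaussian integration by parts identifies its critical point with (7). Along (6),
$$\dot F=-\big|P_s^{1/2}\mu_s[\nabla V]\big|^2-\tfrac12\big\|P_s^{1/2}\mu_s[D^2V]P_s^{1/2}-\alpha I\big\|_{\rm Fr}^2,$$
so LaSalle's principle gives convergence. ∎

The next result explains the logarithm. Take $\alpha=1$ and replace $V$ by $V-\langle h,\cdot\rangle$. The derivative of the exact posterior mean at $h=0$ is the posterior covariance. Thus the exact posterior is just as uncertain as it is sensitive to new evidence. For the sampler, the derivative $P_{\rm LR}=\partial_hm_*|_{h=0}$ is called the linear response covariance [11], and it can exceed $P_*$.

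**Proposition 2.** *Under (H) and for $\alpha=1$, we have $P_*\preceq P_{\rm LR}\preceq(1+2L)P_*$.*

The proof is in Appendix C.1.

### 3.2. Statement of results

The exact minimiser $\pi_\alpha$ satisfies $F(\mu)-F(\pi_\alpha)=\alpha\,{\rm KL}(\mu\|\pi_\alpha)$. The Gaussian minimiser retains a form of this identity, however far it is from $\pi_\alpha$.

**Theorem 3.1 (Pythagorean inequality).** *Under (H), for every $\alpha>0$ and every Gaussian $\mu$,*
$$F(\mu)-F(\mu_*)\ \ge\ \frac{\alpha}{480L}\,\min\{{\rm KL}(\mu\|\mu_*),\,L\}.$$

*Proof (sketch).* Choose coordinates with $\mu_*=\mathcal N(0,I)$. Hessian terms with $\mu_*[w_i]<e^{-L}$ are dominated by the prior. For every other term, the probability measure proportional to $w_i\mu_*$ has relative entropy at most $L$ with respect to $\mu_*$. Its curvature therefore persists along a fraction of order $1/L$ of the path to a nearby $\mu$. A change of covariance could cancel the resulting cost of moving the mean, but the log-determinant in (8) charges for that change. The full proof is in Appendix C.1. ∎

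From now on, the data follow Section 1.1 and $L$ is given by (3). Let $F_n$ be the free energy of the first $n$ observations, and let $\mu_n$ be its Gaussian minimiser.

**Theorem 3.2 (Arbitrary data).** *Let $\alpha\ge480L$. For every sequence of $N$ observations satisfying (2) and every $\theta\in\mathbb R^D$,*
$$\begin{aligned}\sum_{n=1}^N-\log\hat p_{\mu_{n-1}}(d^n\mid x^n)&\le F_N(\mu_N)+\frac2N\\&\le\Psi(\theta)+\frac12|\theta-m_{\rm prior}|_{\rm prior}^2+\frac\alpha2\log\det\Big(I+P_{\rm prior}\sum_{n=1}^N\Gamma(x^n)\Big)+\frac2N .\end{aligned}$$

The log-determinant is at most $D\log(1+NKB^2/D)$. For $\alpha=480L$, the regret against $\theta$ is therefore $\frac12|\theta-m_{\rm prior}|^2_{\rm prior}+O(DL^2)$. The exact posterior satisfies the same final bound with $\alpha=1$, by the argument of [15].

*Proof.* We use Theorem 3.1 for $F_{n-1}$, followed by $\ell_n\ge0$ and the Gibbs variational inequality $\nu[\ell]+{\rm KL}(\nu\|\mu)\ge-\log\mu[e^{-\ell}]$:
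$$\begin{aligned}F_n(\mu_n)-F_{n-1}(\mu_{n-1})&=\mu_n[\ell_n]+F_{n-1}(\mu_n)-F_{n-1}(\mu_{n-1})\\&\ge\mu_n[\ell_n]+\min\{{\rm KL}(\mu_n\|\mu_{n-1}),L\}\\&\ge\min\{-\log\mu_{n-1}[e^{-\ell_n}],L\}.\end{aligned}$$
Summing over $n$ and using (4) and $F_0(\mu_0)=0$ gives the first inequality.

For the second, put $M=\sum_n\Gamma(x^n)$ and take $\mu=\mathcal N(\theta,P)$ with $P=\alpha(M+P_{\rm prior}^{-1})^{-1}$. By (1), $\mu[\Psi]\le\Psi(\theta)+\frac12\operatorname{tr}(MP)$. Moreover,
$$F_N(\mu)-\mu[\Psi]=\tfrac12|\theta-m_{\rm prior}|^2_{\rm prior}+\tfrac12\operatorname{tr}(P_{\rm prior}^{-1}P)-\tfrac{\alpha D}2+\tfrac\alpha2\log\det(I+P_{\rm prior}M).$$
The two trace terms add up to $\alpha D/2$, and $F_N(\mu_N)\le F_N(\mu)$. ∎

The next theorem concerns a single fit to the whole training set, as used in [4]. It involves no averaging over sample sizes and no refitting at the test input.

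**Theorem 3.3 (Independent data).** *There is a universal constant $C_0\ge480$ with the following property. Let $(x,d),(x^1,d^1),\dots,(x^N,d^N)$ be i.i.d. from any distribution satisfying (2), and let $\alpha\ge C_0L^{3/2}$. Then, for every $\theta\in\mathbb R^D$,*
$$\mathbb E[-\log\hat p_{\mu_N}(d\mid x)]\le\mathbb E[-\log p_\theta(d\mid x)]+\frac{\frac14|\theta-m_{\rm prior}|^2_{\rm prior}+2\alpha D_{\rm eff}}{N+1}+\frac2{N^2}.$$
*Here $D_{\rm eff}=\operatorname{tr}\big(\bar M(\bar M+P_{\rm prior}^{-1})^{-1}\big)\le D$, with $\bar M=(N+1)\,\mathbb E\,\Gamma(x)$.*

The proof is in Appendix C.2. Finally, both the inflation and the averaging of derivatives in (5) are needed.

**Theorem 3.4 (Lower bounds).** *There are universal constants $\kappa>0$ and $N_0$ such that the following holds. Let $N\ge N_0$, $B\ge N^2$, $D=1$ and $K=2$. Take the prior $\mathcal N(0,1)$ and any smoothing level $\varepsilon\in[0,N^{-2}]$. All data below satisfy (2).*

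1. *If $0<\alpha\le\frac1{80}\log N$, there is a sequence with*
$$\sum_{n=1}^N-\log\hat p_{\mu_{n-1}}(d^n\mid x^n)\ge\Psi(0)+N/5 .$$
2. *If $0<\alpha\le\min\{\kappa\log B,\sqrt N\}$, there are a data distribution and a weight $\theta\in[-1,1]$ with*
$$\mathbb E[-\log\hat p_{\mu_N}(d\mid x)]\ge\mathbb E[-\log p_\theta(d\mid x)]+\kappa N^{-1/2}.$$
3. *Replace each $\mu_n$ by the inflated Laplace approximation $\mathcal N(\hat\theta_n,\alpha/V_n''(\hat\theta_n))$, where $\hat\theta_n$ minimises the potential $V_n$ of the first $n$ observations. For every $\alpha>0$, some sequence has cumulative loss at least $\Psi(0)+\kappa N$.*

The proof is in Appendix C.3. When $B=N^2$, we have $L\asymp\log N$. The worst-case regret then falls from at least linear to $O(\log^2N)$ as $\alpha$ passes between two constant multiples of $\log N$. In particular, the denominator $480L$ in Theorem 3.1 cannot be replaced by $o(L)$.

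**Remark 3.5.** The offsets used in parts 1 and 2 can be removed. Treat the offset as the feature of a second weight $1+\eta\vartheta$, where $\vartheta$ has prior $\mathcal N(0,1)$. The function (8) is continuous in $\eta$ and convex in $(m,S)$. At $\eta=0$ its unique minimiser has the one-dimensional equilibrium as its first marginal. Minimisers and predictions therefore converge as $\eta\to0$. Both bounds persist, up to an arbitrarily small error, with $D=2$, no offsets and $B+1$ in place of $B$.

## 4. Algorithmic implementation and application to neural networks

Replace the ensemble averages in (5) by expectations under $\mathcal N(m_{\theta_s},P_{\theta_s})$. The empirical mean and covariance then solve (6) exactly, so $J=D+1$ affinely independent particles suffice to compute $\mu_*$. For $K=2$, all required expectations, including the prediction, are one-dimensional integrals.

The equilibrium need not be reached exactly. If $\alpha\ge480L$ and $F(\mu)\le F(\mu_*)+\eta$ with $\eta<L$, Theorem 3.1 gives ${\rm KL}(\mu\|\mu_*)\le\eta$. By Pinsker's inequality and $\hat p\ge1/(KN^2)$, every log-loss changes by at most $KN^2\sqrt\eta$. Hence any method that minimises $F$ over Gaussians to accuracy $K^{-2}N^{-8}$ inherits Theorems 3.2 and 3.3, at an extra cost of $N^{-2}$ per prediction.

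For a neural network, let $\theta$ be the last layer and let the earlier layers supply the features. Theorem 3.2 holds for any fixed feature map satisfying (2), and so it allows arbitrary distribution shift. Theorem 3.3 applies when the feature map is trained on separate data.

## 5. Conclusions

The covariance of the sampler underestimates its own sensitivity to new evidence by at most a logarithmic factor. This discrepancy can cause linear regret, and inflation of the same order restores the Bayesian guarantee up to one logarithm.

For a single fit to independent data, a gap remains between the necessary inflation of order $L$ and the sufficient inflation of order $L^{3/2}$. The constants have not been optimised, and the lower bounds use misspecified data. We have not analysed the Monte Carlo error of the ensemble averages in (5).

## Appendix A. Preliminary lemmas

Throughout, $\xi$ has law $\gamma=\mathcal N(0,I)$, and $C,C_1,c$ denote positive universal constants.

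**Lemma A.1.** *Let $0<w\le1$, $\mathbb E\,w(\xi)=e^{-\lambda}$ and $\nu=e^\lambda w\gamma$. The mean $\beta$ of $\nu$ satisfies $|\beta|^2\le2\lambda$. For every symmetric matrix $Y$,*
$$\big|\nu[\theta^{\rm T}Y\theta]-\operatorname{tr}Y\big|\le(4\lambda+\tfrac12)\|Y\|_{\rm Fr}.$$

*Proof.* Jensen's inequality and $w\le1$ give $\nu[f]\le\log\nu[e^f]\le\lambda+\log\gamma[e^f]$. The choice $f=\langle\beta,\cdot\rangle$ proves the first claim.

For the second, let $\|Y\|_{\rm Fr}=1$, with eigenvalues $y_j$, and take $f=(\theta^{\rm T}Y\theta-\operatorname{tr}Y)/4$. Since $-\log(1-z)-z\le z^2$ for $|z|\le\frac12$,
$$\log\gamma[e^f]=\tfrac12\sum_j\big(-\log(1-y_j/2)-y_j/2\big)\le\tfrac18 .$$
The same holds for $-Y$. ∎

**Lemma A.2.** *Let $L\ge1$, $0<w\le1$ and $\tau=\mathbb E\,w(\xi)\ge e^{-L}$. Let $v=\delta+X\xi$, where $|\delta|\le\sqrt L$ and $X$ is symmetric with $\|X\|_{\rm Fr}\le1$. For every vector $u$,*
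$$\int_0^1(1-s)\,\mathbb E\big[w(\xi+sv)\langle u,v\rangle^2\big]\,{\rm d}s\ \ge\ \frac{\tau\langle u,\delta\rangle^2}{120L}-\frac{\tau|Xu|^2}{15}.$$

*Proof.* Put $\lambda(s)=-\log\mathbb E\,w(\xi+sv)$. Let $\nu_s$ be the law of $\xi$ reweighted by $e^{\lambda(s)}w(\xi+sv)$. The vector $\xi+sv$ has law $\mathcal N(s\delta,S_s^2)$, where $S_s=I+sX\succeq\frac12I$ for $s\le\frac12$. Differentiating this Gaussian density in $s$ gives
$$-\lambda'(s)=\mathbb E_{\nu_s}\big[\langle\xi,S_s^{-1}\delta\rangle+\xi^{\rm T}S_s^{-1}X\xi-\operatorname{tr}(S_s^{-1}X)\big].$$
The matrix $S_s^{-1}X$ is symmetric. As long as $\lambda(s)\le2L$, Lemma A.1 therefore yields
$$|\lambda'|\le2\sqrt L\sqrt{2\lambda}+2(4\lambda+\tfrac12)\le21L .$$
Since $\lambda(0)\le L$, it follows that $\lambda(s)\le\lambda(0)+1\le2L$ for $s\le s_0:=1/(21L)$.

For such $s$, the mean $\beta_s$ of $\nu_s$ satisfies $|\beta_s|^2\le4L$. Jensen's inequality under $\nu_s$ gives
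$$\mathbb E\big[w(\xi+sv)\langle u,v\rangle^2\big]\ge\frac\tau e\big(\langle u,\delta\rangle+\langle Xu,\beta_s\rangle\big)^2\ge\frac\tau e\Big(\tfrac12\langle u,\delta\rangle^2-4L|Xu|^2\Big)_+ .$$
Discard the nonnegative integral over $[s_0,1]$ and use $e^{-1}\int_0^{s_0}(1-s)\,{\rm d}s\ge1/(60L)$. ∎

**Lemma A.3.** *Let $\ell$ be convex and $C^2$ with bounded Hessian. Put*
$$g=\gamma[\nabla\ell],\qquad t=\operatorname{tr}\gamma[D^2\ell],\qquad G=\gamma[\ell]+\log\gamma[e^{-\ell}]\ge0 .$$
*Then $|g|\le C(\sqrt G+G+t)$.*

*Proof.* Rotate so that $g=|g|e_1$, and let $f(z)=\mathbb E\,\ell(z,\xi_2,\dots,\xi_D)$. Then $f$ is convex, $\mathbb Ef'(\xi_1)=|g|$ and $\mathbb Ef''(\xi_1)\le t$. For $z\ge0$, the tail $\mathbb P(\xi_1>z)$ is at most twice the normal density at $z$. With $b=f'(0)$, we obtain
$$|g|-b\le\int_0^\infty f''(z)\,\mathbb P(\xi_1>z)\,{\rm d}z\le2t .$$
It remains to bound $b$ when $b>0$.

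Add a constant to $f$ so that $\mathbb Ee^{-f(\xi_1)}=1$. Conditional Jensen gives the first inequality in
$$G\ge\mathbb Ef=\mathbb E[f+e^{-f}-1]\ge\tfrac13\mathbb E\min\{f^2,|f|\}.$$
Since $f'\ge b$ on $[0,\infty)$, either $f\le-b/2$ on $[0,1]$ or $f\ge b/2$ on $[2,3]$. Hence $G\ge c\min\{b^2,b\}$. ∎

We also use Talagrand's inequality in the form proved in [19]. If $\nu\propto e^{-U}$ with $D^2U\succeq I$, then every probability measure $\mu$ satisfies $\mathcal W_2(\mu,\nu)^2\le2\,{\rm KL}(\mu\|\nu)$.

## Appendix B. Notation for the proofs

Condition (H), relative entropies and free energies are unchanged by an invertible affine change of $\theta$, with the prior transformed accordingly. We may thus take any one reference Gaussian to be $\gamma$. In these coordinates we use the following notation.

1. We write $A=P_{\rm prior}^{-1}$, $\tau_i=\gamma[w_i]$ and $H=\gamma[D^2V]=A+\sum_i\tau_iu_iu_i^{\rm T}$.
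2. Let $\mathcal I=\{i:\tau_i\ge e^{-L}\}$. By (H), $\sum_{i\notin\mathcal I}\tau_iu_iu_i^{\rm T}\preceq A$. Hence, for vectors $\delta$ and symmetric matrices $X$,
$$\delta^{\rm T}H\delta\le\sum_{i\in\mathcal I}\tau_i\langle u_i,\delta\rangle^2+2\delta^{\rm T}A\delta,\qquad\sum_i\tau_i|Xu_i|^2\le\operatorname{tr}(XHX). \tag{9}$$
3. Every Gaussian is written as $\mathcal N(\delta,(I+X)^2)$, with $X$ symmetric and $I+X\succ0$. We put $v=\delta+X\xi$ and $\Delta^2=|\delta|^2/L+\|X\|_{\rm Fr}^2$.
4. We let $R(\delta,X)$ be $F$ minus its first-order Taylor polynomial at $(\delta,X)=(0,0)$. By (8), $R$ is convex and
$$R(\delta,X)=\int_0^1(1-s)\,\mathbb E\big[v^{\rm T}D^2V(\xi+sv)\,v\big]\,{\rm d}s+\alpha\big(\operatorname{tr}X-\log\det(I+X)\big). \tag{10}$$

## Appendix C. Proofs for the inflated sampler

### C.1. Growth of the free energy

**Proposition 3.** *Assume (H) and $\rho\alpha I\preceq H\preceq\alpha I$ for some $\rho\in(0,1]$. Then*
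$$R(\delta,X)\ge\frac{\rho\alpha}{120}\min\{\Delta^2,\Delta\}.$$

*Proof.* First let $\Delta\le1$. In (10), apply Lemma A.2 to each $i\in\mathcal I$ and discard the other rank-one terms. The prior contributes at least $\frac12\delta^{\rm T}A\delta$. The last term is at least $\frac\alpha4\|X\|^2_{\rm Fr}$, because $z-\log(1+z)\ge z^2/4$ on $(-1,1]$. By (9),
$$R(\delta,X)\ge\frac{\delta^{\rm T}H\delta}{120L}+\alpha\Big(\frac14-\frac1{15}\Big)\|X\|^2_{\rm Fr}\ge\frac{\rho\alpha}{120}\Delta^2 .$$
For $\Delta>1$, convexity and $R(0,0)=0$ give $R(\delta,X)\ge\Delta\,R(\delta/\Delta,X/\Delta)\ge\rho\alpha\Delta/120$. ∎

*Proof of Theorem 3.1.* Take $\mu_*=\gamma$. By (7), $H=\alpha I$ and $F(\mu)-F(\mu_*)=R(\delta,X)$. If $\Delta\ge\frac12$, Proposition 3 gives $R\ge\alpha/480$. Otherwise the eigenvalues $z_j$ of $X$ lie in $[-\frac12,\frac12]$, and
$${\rm KL}(\mu\|\gamma)=\tfrac12|\delta|^2+\sum_j\big(\tfrac12z_j^2+z_j-\log(1+z_j)\big)\le\tfrac12|\delta|^2+\tfrac32\|X\|^2_{\rm Fr}\le\tfrac32L\Delta^2 .$$
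Proposition 3 then gives $R\ge\alpha\,{\rm KL}(\mu\|\gamma)/(180L)$. ∎

*Proof of Proposition 2.* Take $\mu_*=\gamma$, so that $H=I$. The Hessian of (8) is the positive definite form
$$Q(\delta,X)=\mathbb E[v^{\rm T}D^2V(\xi)\,v]+\|X\|^2_{\rm Fr}.$$
The implicit function theorem and the Schur complement formula give $\delta^{\rm T}P_{\rm LR}^{-1}\delta=\min_XQ(\delta,X)$. This is at most $Q(\delta,0)=|\delta|^2$.

For $i\in\mathcal I$, the mean $\beta_i$ of $w_i\gamma/\tau_i$ satisfies $|\beta_i|^2\le2L$ by Lemma A.1. Jensen's inequality and (9) give
$$Q\ge\delta^{\rm T}A\delta+\sum_{i\in\mathcal I}\tau_i\Big(\big(\langle u_i,\delta\rangle+\langle Xu_i,\beta_i\rangle\big)^2+|Xu_i|^2\Big).$$
By Cauchy–Schwarz, each large bracket is at least $\langle u_i,\delta\rangle^2/(1+2L)$. Using (9) again, we find $Q\ge|\delta|^2/(1+2L)$. ∎

### C.2. Proof of Theorem 3.3

Regard the test point as observation $N+1$, and choose coordinates in which the equilibrium for all $N+1$ observations is $\gamma$. Let $\mu^{-n}$ be the equilibrium without observation $n$. Put $W_n=\gamma[\ell_n]$, $T_n=\gamma[D^2\ell_n]$ and $t_n=\operatorname{tr}T_n$. We first prove, for every data set and every $n$, that
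$$\min\{-\log\mu^{-n}[e^{-\ell_n}],\,L\}\le W_n+t_n . \tag{11}$$
Drop the subscript $n$. We may assume that $W+t<L$. Let $g$ and $G$ be as in Lemma A.3. Since $\ell\ge0$, we have $G\le W$, and so $h:=G+t\le L$.

**Step 1: the equilibrium moves little.** Write $\mu^{-n}=\mathcal N(\delta,S^2)$ with $S=I+X$. At $\gamma$, the free energy without observation $n$ has derivative $-\langle g,\delta\rangle-\operatorname{tr}(TX)$ in the direction $(\delta,X)$. The averaged Hessian of its potential is $\alpha I-T$, which lies between $\frac\alpha2I$ and $\alpha I$. Since $\mu^{-n}$ minimises this free energy, Proposition 3 gives
$$\frac\alpha{240}\min\{\Delta^2,\Delta\}\le\langle g,\delta\rangle+\operatorname{tr}(TX)\le(\sqrt L\,|g|+t)\Delta\le C_1L\sqrt h\,\Delta .$$
The last step uses Lemma A.3 and $h\le\sqrt{Lh}$.

Set $\eta=1/25$ and choose $C_0\ge240C_1/\eta$. Then $\min\{\Delta,1\}\le\eta\sqrt{h/L}<1$. Consequently,
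$$|\delta|\le\eta\sqrt h,\qquad\|X\|_{\rm Fr}\le\eta\min\{1,\sqrt h\}. \tag{12}$$

**Step 2: the gain from averaging pays for the move.** Let $\nu=e^{-\ell}\gamma/\gamma[e^{-\ell}]$, so that ${\rm KL}(\gamma\|\nu)=G$. By Talagrand's inequality, there is a random vector $\zeta$, coupled with $\xi$, such that $\xi+\zeta\sim\nu$ and $\mathbb E|\zeta|^2\le2G$.

With $Y=S^{-2}-I$, the log-density ratio is
$$\Lambda(\theta):=\log\frac{{\rm d}\gamma}{{\rm d}\mu^{-n}}(\theta)=\tfrac12\theta^{\rm T}Y\theta-\langle\theta,S^{-2}\delta\rangle+\text{const}.$$
Jensen's inequality gives
$$-\log\mu^{-n}[e^{-\ell}]=W-G-\log\nu[e^{-\Lambda}]\le W-G+\nu[\Lambda].$$
The eigenvalues of $X$ lie in $[-\frac12,\frac12]$. Therefore
$$\|Y\|_{\rm Fr}\le6\|X\|_{\rm Fr},\qquad|S^{-2}\delta|\le4|\delta|,\qquad\gamma[\Lambda]={\rm KL}(\gamma\|\mu^{-n})\le2|\delta|^2+6\|X\|^2_{\rm Fr}.$$
By Cauchy–Schwarz, (12) and $G\le h$,
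$$\begin{aligned}\nu[\Lambda]&=\gamma[\Lambda]+\mathbb E\big[\langle\zeta,Y\xi-S^{-2}\delta\rangle+\tfrac12\zeta^{\rm T}Y\zeta\big]\\&\le\gamma[\Lambda]+(\|Y\|_{\rm Fr}+4|\delta|)\sqrt{2G}+\|Y\|_{\rm Fr}\,G\\&\le(8\eta^2+10\sqrt2\,\eta+6\eta)\,h\le h .\end{aligned}$$
Since $W-G+h=W+t$, this proves (11).

**Step 3: summation.** Let $\bar T=\sum_nT_n$. By (7), $\bar T+A=\alpha I$ and $\gamma[\nabla\Psi]=Am_{\rm prior}$. Convexity and Gaussian integration by parts give, for every $\theta$,
$$\begin{aligned}\sum_nW_n&\le\Psi(\theta)+\mathbb E\langle\nabla\Psi(\xi),\xi-\theta\rangle\\&=\Psi(\theta)+\operatorname{tr}\bar T-\langle Am_{\rm prior},\theta\rangle\\&\le\Psi(\theta)+\operatorname{tr}\bar T+\tfrac14|\theta-m_{\rm prior}|^2_{\rm prior}.\end{aligned}$$
Also $\sum_nt_n=\operatorname{tr}\bar T=\alpha\operatorname{tr}(\bar T(\bar T+A)^{-1})$. The last expression does not depend on the coordinates, so we may return to the original ones.

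The map $M\mapsto\operatorname{tr}(M(M+A)^{-1})=D-\operatorname{tr}(A(M+A)^{-1})$ is increasing and concave on positive semidefinite matrices. By (1) and Jensen's inequality, $\mathbb E\sum_nt_n\le\alpha D_{\rm eff}$.

By exchangeability, the risk of $\hat p_{\mu_N}$ equals
$$\frac1{N+1}\sum_{n=1}^{N+1}\mathbb E[-\log\hat p_{\mu^{-n}}(d^n\mid x^n)].$$
Inserting (4), (11) and the two bounds above completes the proof. ∎

### C.3. Proof of Theorem 3.4

Throughout, $N$ is sufficiently large. Put $a=\frac54\log N$ and let $1\le b\le\frac18\log N$. We use four kinds of observations, specified by their losses:
$$\text{walls: }\ \log\big(1+e^{B(\pm\theta-1)}\big),\qquad\text{probes: }\ \ell_\pm(\theta)=\log\big(1+e^{a\mp b\theta}\big).$$
All satisfy (2). The walls confine $\theta$ to $[-1,1]$, where the probes are almost linear. The nearly linear part of the logistic loss is also the source of the lower bounds in [13].

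**Step 1: the equilibrium.** Take at most $N$ observations, including both walls. Suppose there are $n$ probes, and let $r$ be the number of $+$ probes minus the number of $-$ probes. Let $\alpha\le\sqrt N$. We claim that the equilibrium $\mu=\mathcal N(m,P)$ satisfies
$$b(|r|-rm)\le\alpha+1,\qquad|m|\le1+\frac1N,\qquad P\le\frac1B+\frac{8(1-|m|)_+^2}{\log B}. \tag{13}$$

Convexity and (7) give $\mu[V]\le V(\theta_0)+\mu[V'(\theta)(\theta-\theta_0)]=V(\theta_0)+\alpha$ for every $\theta_0$. Choose $|\theta_0|=1-2(\log N)/B$ with $r\theta_0\ge0$. At $\theta_0$, each wall has loss at most $N^{-2}$, and each probe has loss at most $a\mp b\theta_0+N^{-9/8}$. Hence $V(\theta_0)\le na-b|r|+1$.

On the other hand, with $Z=\mu[(|\theta|-1)_+]$, we have $\mu[V]\ge BZ+na-brm$. Therefore
$$BZ+b(|r|-rm)\le\alpha+1,$$
which gives the first claim. Since $|m|\le1+Z$ and $bN\le B/2$, it also gives $Z\le2(\alpha+1)/B\le4B^{-3/4}$. The second claim follows.

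Let $\psi(z)=\mathbb E(\xi-z)_+$. This function is decreasing, and $\psi(z)\ge ce^{-z^2}$ for $z\ge0$. With $z=(1-|m|)/\sqrt P$, we have $Z\ge\sqrt P\,\psi(z)$. If $P>1/B$, then $\psi(z)\le4B^{-1/4}$. This forces $z>0$ and $z^2\ge\frac18\log B$, which proves the third claim.

Next, $e^{-\ell_\pm(\theta)}\le e^{-a\pm b\theta}$, and $\varepsilon e^{a+b|m|}\le2N^{-5/8}$ whenever $|m|\le1+1/N$. The predictive loss of any such Gaussian on a $\pm$ probe is thus at least
$$a\mp bm-\tfrac12b^2P-2N^{-5/8}. \tag{14}$$

**Step 2: part 1.** Take $b=2(\alpha+1)$, so that $2\le b\le\frac1{20}\log N$. Present the two walls and then the probes $+,-,+,-,\dots$ in pairs. If $N$ is odd, end with a wall.

Before each $+$ probe the potential is even, so $m=0$. Before each $-$ probe we have $r=1$, so $m\ge\frac12$ by (13). In both cases $P\le5/\log N$, and hence $b^2P\le b/4$. By (14), each pair costs at least $2a+b/4-4N^{-5/8}$.

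The weight $\theta=0$ pays at most $2a+2e^{-a}$ per pair and $e^{-B}$ per wall. There are at least $(N-3)/2$ pairs, so the regret is at least $N/5$.

**Step 3: part 2.** Take $b=1$ and $\omega=N^{-1/2}$. Draw each wall with probability $\frac14$ and the $\pm$ probe with probability $(1\pm\omega)/4$. The weight $\theta=1-2(\log N)/B$ has risk at most $(a-\omega)/2+1/N$.

The event $\Omega$ that both walls occur in the sample has probability at least $1-2(3/4)^N$. Since losses are nonnegative, (14) bounds the excess risk from below by
$$\tfrac12\,\mathbb E\big[1_\Omega\big(\omega(1-m)-P/2\big)\big]-O(N^{-5/8}). \tag{15}$$
The imbalance $r$ is a sum of $N$ i.i.d. variables in $\{-1,0,1\}$. It has mean $\sqrt N/2$ and variance asymptotic to $N/2$. The Berry–Esseen theorem gives $\mathbb P(r\le-2\sqrt N)\ge c$ and $\max_j\mathbb P(r=j)\le CN^{-1/2}$.

On $\Omega$, (13) gives $1-m\ge-1/N$, and it gives $m\le0$ when $r\le-2\sqrt N$. Thus $\mathbb E[1_\Omega(1-m)]\ge c/2$. It also gives $(1-|m|)_+\le\min\{1,(\alpha+1)/|r|\}$. Summing over the values of $r$, we obtain
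$$\mathbb E[1_\Omega P]\le\frac1B+\frac{C(\alpha+1)}{\sqrt N\log B}.$$
If $\alpha\le\kappa\log B$ with $\kappa$ small enough, (15) is at least $\kappa N^{-1/2}$.

**Step 4: part 3.** Suppose first that $\alpha\le\frac18$, and use the sequence of Step 2 with $b=2$. The proof of the first two claims in (13) applies to the point mass at $\hat\theta_n$, with $\alpha$ replaced by $0$. Hence $\hat\theta_n=0$ before a $+$ probe, and $\frac12\le\hat\theta_n\le1+1/N$ before a $-$ probe. The variance is at most $\frac18$ because $V_n''\ge1$. By (14), each pair contributes regret at least $\frac12-o(1)$.

Now suppose that $\alpha>\frac18$, and present only walls. Since $|V_n'(0)|\le NBe^{-B}$ and $V_n''\ge1$, we have $|\hat\theta_n|\le\frac12$. Therefore $V_n''(\hat\theta_n)\le1+NB^2e^{-B/2}\le2$, and the variance is at least $\frac1{16}$. The Gaussian then puts mass at least $\mathbb P(\xi\ge8)$ beyond each wall, where the observed label has probability at most $\frac12$. Every prediction costs at least a positive universal constant, whereas $\Psi(0)\le Ne^{-B}$. ∎
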